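# How Many Machines Can the Unsmoothed Surrogate Method Use? A Phase Transition in Distributed Sparse Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $\ell_1$-penalized surrogate likelihood iteration for the hinge and quantile losses, with $m$ machines, $n$ observations per machine and sparsity $s$ in dimension $d$. With trimmed-mean aggregation and a decreasing penalty, we prove an error bound that holds in every round under Byzantine attacks. Without attacks it gives the centralized rate for $m\lesssim n/(s+\log d)$. At the centralized penalty this range is sharp. In high-dimensional models with Gaussian null features and $m\gtrsim n/s$, the surrogate becomes unbounded below within $O(\log\log m)$ rounds from every starting point with the correct support, although no machine misbehaves. We also show that no aggregation rule or tuning brings the error below order $s/(n\sqrt{\log d})$.

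## 1. Introduction

Surrogate likelihood methods fit a model to distributed data by exchanging gradients. In each round, one machine tilts its own empirical loss so that its gradient matches the aggregated one, and then minimizes the result (Shamir et al., 2014; Wang et al., 2017; Jordan et al., 2019; Fan et al., 2023). For smooth losses, iterating this step removes the limit on the number of machines that one-shot averaging has. A trimmed mean in place of the average protects against Byzantine machines (Yin et al., 2018; Zhou et al., 2021).

The hinge and quantile losses are not smooth, and one line of work modifies them. Chen et al. (2020) pass to a least squares problem through a density estimate, assuming $s=O(n^r)$ with $r<1/3$. Tan et al. (2022) smooth the loss, assuming $n\gtrsim s^2\log d$ and $mn\gtrsim s^3\log d$. A second line keeps the loss unchanged, so that each round is a linear program with no bandwidth. Wang and Lian (2020) analyze one such round for quantile regression. Wang, Zhang and Li (2026) add trimming and treat the support vector machine (SVM).

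The one-round bound of Wang, Zhang and Li has the remainder $s^{3/2}n^{-3/4}\log d$, which gives the centralized rate for $m\lesssim \sqrt n/(s^2\log d)$. For several rounds they make two statements without proof. Their Remark 3 gives the range $m\le\sqrt n$ when $n\gtrsim s^2\log d$, and their supplement gives a remainder tending to $s\log d/n$. This suggests a question: how many machines can the unsmoothed iteration use, and what does it do when there are more?

We show that the limit is of order $n/s$, and that beyond it the iteration breaks down. The governing quantity is
$$R(\lambda)=n\lambda^2/\log d,$$
which is the radius of stability at penalty $\lambda$. Informally, moving the iterate by $\rho$ changes the signs of about $n\rho$ residuals on the first machine. This perturbs some null coordinate of its subgradient by about $\sqrt{\rho\log d/n}$, which the penalty absorbs only if $\rho\lesssim R(\lambda)$. The iterates, however, are vertices of a linear program and resolve the parameter only to scale $s/n$. The centralized penalty has $R(\lambda)\asymp 1/m$, so the two scales meet at $m\asymp n/s$.

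Surrogate updates for smooth losses are known to diverge when the local sample is too small, which motivates proximal terms (Shamir et al., 2014; Fan et al., 2023; Lu et al., 2024). The breakdown found here is different: it occurs for arbitrarily large $n/(s\log d)$ and is caused by adding machines. We know of no earlier lower bound for the unsmoothed iteration.

Section 2 sets up the problem, Section 3 states the results, and Section 4 discusses their limits. The appendices contain the proofs.

### Notations

We write $[n]=\{1,\dots,n\}$, $u_+=\max(u,0)$ and $a\wedge b=\min(a,b)$. The restriction of a vector $v$ to an index set $J$ is $v_J$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the constant $K$ of Assumption A. Unnumbered constants may change from line to line.

## 2. Problem Background

There are $N=mn$ i.i.d. observations $(b_i,z_i)\in\mathbb R\times\mathbb R^d$, split into blocks $\mathcal I_1,\dots,\mathcal I_m$ of size $n$. For $\tau\in(0,1]$, let $\varphi(u)=u_+-(1-\tau)u$ and
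$$\widehat L_k(\theta)=\frac1n\sum_{i\in\mathcal I_k}\varphi(b_i-z_i^\top\theta),\qquad L(\theta)=\mathbb E\big[\varphi(b-z^\top\theta)-\varphi(b)\big].$$
Quantile regression is the case $(b,z)=(y,x)$ with $\tau<1$. The SVM is the case $(b,z)=(1,yx)$ with $\tau=1$.

The target $\theta^\star$ minimizes $L$ and has support $S$ of size $s\ge1$. Put
$$\kappa=\frac{s\log d}{n},\qquad \bar s=s+\log d,\qquad \theta_{\min}=\min_{j\in S}|\theta^\star_j|.$$
**Throughout, $\kappa$ is assumed to be below a sufficiently small constant.** The centralized rate is $\sqrt{s\log d/N}$, obtained from the pooled data with a penalty of order $\sqrt{\log d/N}$.

At most $\alpha m$ machines are Byzantine. They may see all the data and send arbitrary vectors. The first machine is honest.

## 3. Main Results

We analyze Option I of the algorithm in Wang, Zhang and Li (2026). The operator $\operatorname{trmean}_\beta$ discards the $\lfloor\beta m\rfloor$ largest and smallest values in each coordinate and averages the rest.

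> **Algorithm 1.** Given $\widehat\theta_0$, repeat for $t=0,1,\dots$:
>
> 1. Each honest machine $k$ sends some $g_k\in\partial\widehat L_k(\widehat\theta_t)$.
> 2. The first machine applies $\operatorname{trmean}_\beta$ to the $m$ messages and calls the result $\widetilde g$.
> 3. It broadcasts
> $$\widehat\theta_{t+1}\in\operatorname*{argmin}_{\theta\in\mathbb R^d}\big\{\widehat L_1(\theta)-\langle g_1-\widetilde g,\theta\rangle+\lambda_{t+1}\|\theta\|_1\big\}.\tag{1}$$

All results hold for every choice of the subgradients. A *vertex solution* of (1) is an extreme point of its set of minimizers. In particular, a unique minimizer is a vertex solution.

**Assumption A.** For a constant $K\ge2$ and $\Theta=\{\theta:\|\theta-\theta^\star\|_2\le1/K\}$:

- (A1) $N\le d^K$.
- (A2) For all unit vectors $v$, all $\theta\in\Theta$ and all $h>0$,
$$\mathbb E\,e^{(z^\top v)^2/K^2}\le2,\qquad \mathbb E\big[e^{(z^\top v)^2/K^2}\mathbf 1\{|b-z^\top\theta|\le h\}\big]\le Kh.$$
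- (A3) $L$ is twice differentiable on $\Theta$, with Hessian eigenvalues in $[2/K,K]$.

**Remark 1.** For quantile regression, (A2) and (A3) hold when $x$ is sub-Gaussian, $\mathbb Exx^\top$ has eigenvalues of order one, and the conditional density of $y$ is bounded, Lipschitz, and bounded below at $x^\top\theta^\star$. The noise needs no moments. For the SVM, they hold in the Gaussian mixture $yx\sim N(\mu,\Sigma)$ when $\|\mu\|_2\lesssim1$ and both $\|\theta^\star\|_2$ and the eigenvalues of $\Sigma$ are of order one. This follows by conditioning on $z^\top\theta$, since the Hessian is the density of $z^\top\theta$ at $1$ times $\mathbb E[zz^\top\mid z^\top\theta=1]$. Note also that (A1) and the smallness of $\kappa$ force $d$ to be large.

### 3.1. Convergence under Byzantine Attacks

Let
$$\omega=\frac1m+\beta^2+\beta\sqrt\kappa+\frac{\bar s}{n}.$$

**Theorem 1.** *Suppose that Assumption A holds and $\alpha\le\beta\le\frac12-\frac1K$. There are constants $c_0,C_0$ with the following property. Take $\lambda_\infty$ with $R(\lambda_\infty)\ge C_0\omega$ and $\sqrt s\lambda_\infty\le c$, and set*
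$$\lambda_1=\max\Big\{\lambda_\infty,\sqrt{\tfrac{\log d}{n}}\Big\},\qquad \lambda_{t+1}=\max\Big\{\lambda_\infty,\ \tfrac34\lambda_t,\ \lambda_t-\frac{c_0R(\lambda_t)}{\sqrt s}\Big\}.\tag{2}$$
*With probability at least $1-C/d$, the following holds for every attack and every $\widehat\theta_0$ with $\|\widehat\theta_0-\theta^\star\|_2\le K\sqrt\kappa$ and $\|\widehat\theta_0-\theta^\star\|_1\le K\sqrt{s\kappa}$. Problem (1) has a minimizer in every round, and*
$$\|\widehat\theta_t-\theta^\star\|_2\lesssim\sqrt s\lambda_t,\qquad\|\widehat\theta_t-\theta^\star\|_1\lesssim s\lambda_t\qquad\text{for all }t\ge1.$$
*Moreover, $\lambda_t=\lambda_\infty$ for $t\ge T_0:=C(\log m+\sqrt{\log d})$. If $R(\lambda_\infty)=C_0\omega$, then for all $t\ge T_0$,*
$$\|\widehat\theta_t-\theta^\star\|_2\lesssim\sqrt{\frac{s\log d}{N}}+\beta\sqrt{\frac{s\log d}{n}}+\sqrt\beta\Big(\frac{s\log d}{n}\Big)^{3/4}+\frac{\sqrt{s\bar s\log d}}{n}.\tag{3}$$

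**Remark 2.** The conditions on $\widehat\theta_0$ are the usual rates of a penalized estimator on one machine, and $\widehat\theta_0$ need not be sparse. The first two terms of (3) are those of Wang, Zhang and Li (2026). They dominate when $m\lesssim1/\kappa$ or $\beta\gtrsim\sqrt\kappa$.

For $\beta=0$, (3) is the centralized rate whenever $m\lesssim n/\bar s$. If also $s\ge\log d$, the remainder is $s\sqrt{\log d}/n$. This is smaller by a factor $\sqrt{\log d}$ than the limit stated in their supplement.

### 3.2. An Error Floor for Every Aggregator

**Theorem 2.** *Suppose that Assumption A holds. With probability at least $1-C/d-Ce^{-s/4}$, simultaneously for all vectors $g_1,\widetilde g$ and all penalties, every vertex solution $\widehat\theta$ of (1) satisfies*
$$\|\widehat\theta-\theta^\star\|_2\ge\min\Big\{\frac{c\,s}{n\sqrt{\log d}},\ \theta_{\min}\sqrt{s/2}\Big\}.$$

**Remark 3.** This covers the median, data-driven penalties, any number of rounds, and even access to the population gradient. If $\theta_{\min}\ge\sqrt s/n$ and $m\gg n\log^2d/s$, none of these gives the centralized rate.

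### 3.3. Breakdown and the Phase Transition

**Assumption B.**

- (B1) $z_{S^c}$ is standard Gaussian and independent of $(b,z_S)$.
- (B2) $s\ge\log d$, $d\ge N^2$ and $\theta_{\min}\ge\sqrt\kappa$.

Let $\theta_\lambda$ be the minimizer of the population objective $P_\lambda=L+\lambda\|\cdot\|_1$.

**Theorem 3.** *Suppose that Assumptions A and B hold and $\alpha=\beta=0$. There are constants $c_2,C_2$ with the following property. Run Algorithm 1 with a constant penalty $\lambda$ for which $R=R(\lambda)$ satisfies $C_2/m\le R\le c_2$. With probability at least $1-Cd^{-1/4}$, the objective in (1) is unbounded below in one of the first $\log_2\log m+C$ rounds, simultaneously for all runs of the following two kinds.*

*(a) The distance $\rho=\|\widehat\theta_0-\theta_\lambda\|_2$ satisfies $C_2(R+\sqrt{Rs/n})\le\rho\le c_2$, and $\lambda\|(\widehat\theta_0)_{S^c}\|_1\le c_2\rho^2$.*

*(b) $R\le c_2s/n$, the point $\widehat\theta_0$ is any vector supported on $S$, and the first round returns a vertex solution if it has a minimizer.*

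Proposition 1 below shows contraction at radius $cR$ around $\theta_\lambda$ when $R\gtrsim1/m+s/n$. Part (a) shows that this radius is sharp up to a constant.

**Corollary 1.** *Suppose that Assumptions A and B hold and $\alpha=\beta=0$. Let $\lambda=C_*\sqrt{\log d/N}$ for a large constant $C_*$, and use vertex solutions. Each of the following holds with probability at least $1-Cd^{-1/4}$.*

1. *If $m\le n/s$, the schedule (2) with $\lambda_\infty=\lambda$, initialized as in Theorem 1, has error $O(\sqrt{s\log d/N})$ for all $t\ge T_0$. The iteration with constant penalty $\lambda$, started at the $S$-supported point $\theta_\lambda$, has this error in every round.*
2. *If $m\ge Cn/s$, the iteration with constant penalty $\lambda$ reaches an unbounded surrogate from every starting point supported on $S$.*
3. *If $m\ge Cn/(s\log d)$, it reaches an unbounded surrogate from $\widehat\theta_0=\theta^\star$.*

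**Remark 4.** The starting point in part 2 may depend on the data. For example, it may be the pooled estimator computed with knowledge of $S$. Parts 1 and 3 overlap when $Cn/(s\log d)\le m\le n/s$. In that range the centralized penalty works if it is approached gradually, but fails if it is applied at once at the true parameter.

## 4. Discussion

For piecewise linear losses, iteration enlarges the admissible number of machines to order $n/s$. At the centralized penalty, this is the threshold between stability and breakdown. The lower bounds concern Algorithm 1 and not the statistical problem. They show that for much larger $m$ the algorithm has to be changed, for instance by smoothing.

Some questions remain open. For arbitrary penalty schedules, Theorems 1 and 2 leave the window $n/\bar s\lesssim m\lesssim n\log^2d/s$ undecided. We do not know whether the third term of (3) is necessary, and we have not proved Theorem 1 for the median. Theorem 3 uses Gaussian null features and $d\ge N^2$, and we do not know the smallest dimension at which breakdown occurs. Finally, the schedule (2) depends on $s$ and $K$.

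---

**Organization of the Appendix.** Appendix A introduces the notation for the proofs. Appendix B proves the theorems and then the technical lemmas.

## A. Definitions and Additional Notation

Fix $\lambda>0$ with $\sqrt s\lambda\le1/(4K^2)$. By Lemma 1, $\theta_\lambda$ is unique and lies in $\Theta$. For points $\theta,\theta'$ we write $\Delta=\theta-\theta_\lambda$ and $\Delta'=\theta'-\theta_\lambda$. Define
$$G_\lambda(\theta)=P_\lambda(\theta)-P_\lambda(\theta_\lambda),\qquad\mathcal A=\{j:|\nabla_jL(\theta_\lambda)|>\lambda/2\},$$
$$D(\Delta)=L(\theta)-L(\theta_\lambda)-\langle\nabla L(\theta_\lambda),\Delta\rangle,\qquad\Pi(\theta)=\lambda\|\theta\|_1+\langle\nabla L(\theta_\lambda),\theta\rangle.$$
Optimality of $\theta_\lambda$ gives $\|\nabla L(\theta_\lambda)\|_\infty\le\lambda$, $\operatorname{supp}\theta_\lambda\subset\mathcal A$ and $\Pi(\theta_\lambda)=0$. Hence
$$G_\lambda(\theta)=D(\Delta)+\Pi(\theta),\qquad\Pi(\theta)\ge\tfrac\lambda2\|\Delta_{\mathcal A^c}\|_1.\tag{4}$$

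The residuals $e_i=b_i-z_i^\top\theta_\lambda$ are almost surely nonzero. The empirical version of $D$ on machine $k$ is
$$\widehat D_k(\Delta)=\frac1n\sum_{i\in\mathcal I_k}\big(\operatorname{sign}(e_i)z_i^\top\Delta-|e_i|\big)_+.$$
It is convex, vanishes at $0$, and has mean $D$. With $\zeta_k=\nabla\widehat L_k(\theta_\lambda)-\nabla L(\theta_\lambda)$,
$$\partial\widehat L_k(\theta)=\nabla L(\theta_\lambda)+\zeta_k+\partial\widehat D_k(\Delta).\tag{5}$$
Let $\widehat D$ and $\zeta$ be the averages of $\widehat D_k$ and $\zeta_k$ over all $m$ blocks of data.

We use two families of sets:
$$V_q=\{v:\|v\|_2\le1,\ \|v_{\mathcal A^c}\|_1\le\sqrt q\},$$
$$\mathcal E(\epsilon,\epsilon')=\{\nu+\nu':\|\nu\|_2\le\epsilon,\ \nu'_{\mathcal A}=0,\ \|\nu'\|_\infty\le\epsilon'\}.$$
If $u\in\mathcal E(\epsilon,\epsilon')$, then $|\langle u,\Delta\rangle|\le\epsilon\|\Delta\|_2+\epsilon'\|\Delta_{\mathcal A^c}\|_1$. The set $\mathcal E(\epsilon,\epsilon')$ also contains every vector dominated coordinatewise by $u$ in absolute value.

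The summands of $\zeta_k$ are centered and sub-Gaussian, and $|\mathcal A|\lesssim s$ by Lemma 1. Union bounds over machines, coordinates and a net of the unit sphere of $\mathbb R^{\mathcal A}$ give, with probability at least $1-Cd^{-2}$,
$$\max_k\|\zeta_k\|_\infty\le C\sqrt{\frac{\log d}{n}},\qquad\zeta\in\mathcal E\Big(C\sqrt{\frac{\bar s}{N}},\,C\sqrt{\frac{\log d}{N}}\Big).\tag{6}$$

## B. Proofs of Main Results

**Proof Roadmap.** Distances are measured from $\theta_\lambda$ rather than from $\theta^\star$. Only $O(s)$ fixed coordinates are nearly active at $\theta_\lambda$, which removes a logarithm from the threshold. Proposition 1 gives contraction near $\theta_\lambda$, and Theorem 1 follows by moving $\lambda$ slowly, as in homotopy methods for the Lasso (Xiao and Zhang, 2013). Theorem 2 uses the classical fact that vertices interpolate observations (Koenker and Bassett, 1978). For Theorem 3, Proposition 2 shows that outside the stable region the rescaled distance to $\theta_\lambda$ is at least squared in each round.

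### B.1. Proof of Convergence

**Proposition 1.** *Suppose that Assumption A holds and $\alpha\le\beta\le\frac12-\frac1K$. There are $c_1,C_1$ with the following property. Let $\sqrt s\lambda\le1/(4K^2)$, $R=R(\lambda)\ge C_1(1/m+\beta^2)$ and*
$$C_1\big(\sqrt{\bar s/N}+\beta\sqrt\kappa+\bar s/n\big)\le r\le c_1(R\wedge1).$$
*With probability at least $1-Cd^{-2}$, the following holds for every $\theta$ with $G_\lambda(\theta)\le r^2$ and every attack. The surrogate formed at $\theta$ with penalty $\lambda$ has a minimizer, and every minimizer $\theta'$ satisfies $G_\lambda(\theta')\le r^2/16$.*

*Proof.* Let $\eta$ be a small constant, chosen at the end, and let $\gamma$ be given by Lemma 3. Take $c_1=\gamma/(8\sqrt K)$ and $C_1\ge\max(2/\gamma,1/\eta)$. Put
$$h=\sqrt K r,\qquad q=\frac{\gamma nh}{2\log d},\qquad\Omega=\{G_\lambda\le r^2\}.$$
By (A3), (4) and convexity, points of $\Omega$ satisfy $\|\Delta\|_2\le h$ and $\|\Delta_{\mathcal A^c}\|_1\le2r^2/\lambda$. The last quantity is at most $h\sqrt q$ because $8r\le\gamma R$. Thus $\Omega-\theta_\lambda\subset hV_q\subset hV_{mq}$.

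We work on the event where (6) holds and Lemma 3 holds at radius $h$ for every block and for the pooled sample. By (A1), it has probability at least $1-Cd^{-2}$.

Fix $\theta\in\Omega$. For a Byzantine machine, let $g_k$ be any true subgradient of its block. By (5), $g_k=\nabla L(\theta)+\zeta_k+u_k$, where the $u_k$ and their average $\bar u$ satisfy
$$u_k\in\mathcal E(\eta h,\eta h/\sqrt q),\qquad\bar u\in\mathcal E(\eta h,\eta h/\sqrt{mq}).$$
Here $h/\sqrt q\le\sqrt{2\log d/n}$, since $h\le\gamma$. Let $\nu_k$ be the $\ell_2$ part of $u_k$. Lemma 4 gives, for every $j$,
$$|\widetilde g_j-\nabla_jL(\theta)|\le C\Big(|\zeta_j|+|\bar u_j|+\beta\sqrt{\frac{\log d}{n}}+\frac1m\sum_k|\nu_{kj}|\Big),$$
where $\zeta_j$ is the $j$th coordinate of $\zeta$. The last term defines a vector of Euclidean norm at most $\eta h$. On $\mathcal A$, the third term contributes Euclidean norm $O(\beta\sqrt\kappa)$. Therefore, for $C_1$ large,
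$$\widetilde g-\nabla L(\theta)\in\mathcal E(C\eta h,\lambda/4),\tag{7}$$
with $C$ independent of $\eta$.

Let $F$ be the surrogate objective. The vector $\zeta_1$ cancels from it, and
$$F(\theta')-F(\theta_\lambda)=G_\lambda(\theta')+(\widehat D_1-D)(\Delta')-\langle u_1,\Delta'\rangle+\langle\widetilde g-\nabla L(\theta),\Delta'\rangle.$$
For $\theta'\in\Omega$, the second and third terms are at most $\eta h^2$ and $2\eta h^2$ in absolute value. By (7) and (4), the fourth is at most $C\eta h^2+G_\lambda(\theta')/2$ in absolute value. Hence
$$F(\theta')-F(\theta_\lambda)\ge\tfrac12G_\lambda(\theta')-C\eta r^2.$$
Choose $\eta$ with $C\eta<1/32$. Then $F>F(\theta_\lambda)$ on the boundary of the compact convex set $\{G_\lambda\le r^2/16\}$. By convexity, the same holds everywhere outside that set. ∎

*Proof of Theorem 1.* At most $C\log m$ steps of (2) multiply the penalty by $3/4$, because $\lambda_1/\lambda_\infty\le\sqrt m$. A step of the third kind increases $1/\lambda_t$ by at least $c_0n/(\sqrt s\log d)$. The number of such steps is therefore at most
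$$\frac{\sqrt s\log d}{c_0n\lambda_\infty}\lesssim\sqrt{\kappa/\omega}\le\sqrt{\log d}.$$
This gives $T_0$, and shows that there are $O(\log d)$ distinct penalties.

Set $r_t=\min\{c_1R(\lambda_t),K^3\sqrt s\lambda_t\}$ and $c_0=c_1/(4K^3)$. We have $\sqrt s\lambda_t=\sqrt{\kappa R(\lambda_t)}$ and
$$\sqrt{\bar s/N}+\beta\sqrt\kappa+\bar s/n\lesssim\omega\wedge\sqrt{\kappa\omega}.$$
So for $C_0$ large, Proposition 1 applies to every pair $(\lambda_t,r_t)$. Its conclusions hold together with probability at least $1-C/d$.

We claim that $G_{\lambda_t}(\widehat\theta_{t-1})\le r_t^2$ for all $t\ge1$. For $t=1$, (A3) and Lemma 1 give
$$G_{\lambda_1}(\widehat\theta_0)\le\tfrac K2\|\widehat\theta_0-\theta^\star\|_2^2+\lambda_1\|\widehat\theta_0-\theta^\star\|_1+G_{\lambda_1}(\theta^\star)\le K^3s\lambda_1^2\le r_1^2.$$
The last step uses $R(\lambda_1)\ge1$ and the smallness of $\kappa$.

If the claim holds for $t$, Proposition 1 gives $G_{\lambda_t}(\widehat\theta_t)\le r_t^2/16$. By Lemma 1 and (2),
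$$\sqrt{G_{\lambda_{t+1}}(\widehat\theta_t)}\le\frac{r_t}4+K^3\sqrt s(\lambda_t-\lambda_{t+1})\le\frac{r_t}2\le r_{t+1},$$
since $r_{t+1}\ge\frac9{16}r_t$. This proves the claim.

It follows that $\|\widehat\theta_t-\theta^\star\|_2\le\sqrt Kr_t+K\sqrt s\lambda_t\lesssim\sqrt s\lambda_t$. For the $\ell_1$ bound, apply Cauchy–Schwarz on $\mathcal A\cup S$ and (4) on its complement. Finally, (3) is the expansion of $\sqrt{\kappa\omega}$. ∎

### B.2. Proof of the Error Floor

*Proof of Theorem 2.* We first show that
$$\text{a vertex solution }\widehat\theta\text{ has at least }\|\widehat\theta\|_0\text{ zero residuals in }\mathcal I_1.\tag{8}$$
Otherwise some $v\ne0$, supported on $\operatorname{supp}\widehat\theta$, is orthogonal to every $z_i$ with zero residual. The objective is affine along $\widehat\theta+tv$ for small $|t|$, and hence constant. This contradicts extremality.

Let $k=\|\widehat\theta\|_0$. If $k<s/2$, then $\widehat\theta$ misses half of $S$, and its error is at least $\theta_{\min}\sqrt{s/2}$. Otherwise take a set $I$ of $k$ indices with zero residual. For $i\in I$ we have $b_i-z_i^\top\theta^\star=z_i^\top(\widehat\theta-\theta^\star)$, and $\widehat\theta-\theta^\star$ has at most $3k$ nonzero entries. Lemma 5(a) and (b) yield
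$$ck^{3/2}/n\le C\sqrt{k\log d}\,\|\widehat\theta-\theta^\star\|_2.$$
Since $k\ge s/2$, the result follows. ∎

### B.3. Proof of Breakdown

Assume the conditions of Theorem 3. We first describe the population quantities.

By (B1) and Jensen's inequality, $\theta_\lambda$ is supported on $S$, and then $\nabla_jL(\theta_\lambda)=0$ for $j\notin S$. Lemma 1 gives $\|\theta_\lambda-\theta^\star\|_2\le K\sqrt{\kappa R}$, so $|\theta_{\lambda,j}|\ge\sqrt\kappa/2$ on $S$. Thus $\mathcal A=S$. A coordinate in $S$ contributes to $\Pi$ only if its sign differs from that of $\theta_\lambda$. Therefore
$$0\le\Pi(\theta)-\lambda\|\Delta_{S^c}\|_1\le2\sqrt s\lambda\|\Delta\|_2\,\mathbf 1\{\|\Delta\|_2>\sqrt\kappa/2\}.\tag{9}$$

Let $\gamma$ be given by Lemma 3 for $\eta=1/(16K)$, and put $\rho_*=R+\sqrt{Rs/n}$. We work on the event where (6) holds, Lemma 5 holds with $\theta_\lambda$ as the fixed point in part (b), and Lemma 3 holds for the pooled sample at all radii $h=2^{-l}\gamma\ge\rho_*$. These radii are admissible because $\rho_*\ge1/m\ge2\bar s/(\gamma N)$. The event has probability at least $1-Cd^{-1/4}$.

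Since $mR\ge2$, Lemma 3 at radius $h$ covers every $\Delta$ with $\|\Delta\|_2\le h$ and $\lambda\|\Delta_{S^c}\|_1\le h^2$. Since $mR\ge C_2$, (6) gives $\zeta\in\mathcal E(C\rho_*,\lambda/4)$.

For a point $\theta$, write
$$\rho=\|\Delta\|_2,\qquad\bar\rho=\rho\wedge\gamma,\qquad p=\widetilde g-\nabla L(\theta_\lambda)\in\zeta+\partial\widehat D(\Delta).$$
Rounding $\max(\rho,\rho_*)$ up to one of the radii and using $\|\nabla D(\Delta)\|_2\le K\rho$, we obtain
$$p\in\mathcal E\big(C_3\max(\rho,\rho_*),\lambda/2\big)\quad\text{if }\rho\le\gamma\text{ and }\lambda\|\Delta_{S^c}\|_1\le\rho^2.\tag{10}$$

Call $\theta$ *unstable* if
$$\bar\rho\ge C_4\rho_*\quad\text{and}\quad\lambda\|\Delta_{S^c}\|_1\le c_4\rho\bar\rho.$$
We choose $c_4$ small, then $C_4$ large, and finally $C_2\ge C_4$ large and $c_2\le c_4\wedge\gamma$ small.

**Proposition 2.** *Suppose that $\theta$ is unstable and that the surrogate formed at $\theta$ has a minimizer $\theta'$. Then $\rho\le C\sqrt R$, the point $\theta'$ is unstable, and $\rho'=\|\Delta'\|_2$ satisfies $\rho'\ge c_5\rho^2/R$, where $c_5C_4\ge2$.*

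*Proof.* **Step 1: the gradient is large.** The vector $\bar\Delta=(\bar\rho/\rho)\Delta$ is covered by Lemma 3 at a radius $h\le2\bar\rho$. Hence $\widehat D(\bar\Delta)\ge3\bar\rho^2/(4K)$. By convexity, every $u\in\partial\widehat D(\Delta)$ satisfies $\langle u,\Delta\rangle\ge\widehat D(\Delta)\ge(\rho/\bar\rho)\widehat D(\bar\Delta)$. Including $\zeta$, we get
$$\langle p,\Delta\rangle\ge\rho\Big(\frac{3\bar\rho}{4K}-C\rho_*-c_4\bar\rho\Big).\tag{11}$$

**Step 2: the multipliers are small.** Let $Z$ be the design matrix of the first machine. Subgradients of $\widehat L_1$ have the form $-n^{-1}\sum_i(a_i+\tau-1)z_i$ with $a_i\in[0,1]$. Here $a_i=1$ at a positive residual and $a_i=0$ at a negative one. Let $a$ represent $g_1$. Optimality of $\theta'$ provides such a vector $a'$ at $\theta'$, and $\xi\in\partial\|\theta'\|_1$, for which $w=a'-a$ satisfies
$$Z^\top w/n=\widetilde g+\lambda\xi,\qquad w_i(e_i-z_i^\top\Delta)\le0\le w_i(e_i-z_i^\top\Delta').\tag{12}$$

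The vector $\widetilde g$ is an average of the $N$ vectors $z_i$ with coefficients in $[-1,1]$. By Lemma 5(a), any $N$ of its coordinates have Euclidean norm at most $C\sqrt{\log d}$. As $N\lambda^2\ge C_2\log d$, fewer than $N$ coordinates exceed $\lambda$ in absolute value.

By Lemma 5(d), some column $Z_j$ therefore has both $|\widetilde g_j|\le\lambda$ and $|Z_j^\top w|\ge\frac14\sqrt{\log d}\,\|w\|_2$. Then (12) gives
$$\|w\|_2\le8n\lambda/\sqrt{\log d}=8\sqrt{nR}.\tag{13}$$

**Step 3: comparison with an overshooting point.** Let $M\ge1$. We have $\widetilde g+\lambda\xi\in p+\partial\Pi(\theta')$. Take the inner product of the identity in (12) with $\Delta'+M\Delta=\theta'-(\theta_\lambda-M\Delta)$. Using $\langle w,Z\Delta'\rangle\le\langle w,e\rangle$, we find
$$\langle p,\Delta'+M\Delta\rangle+\Pi(\theta')-\Pi(\theta_\lambda-M\Delta)\le\frac1n\sum_{i\in\mathcal I_1}w_i(e_i+Mz_i^\top\Delta).$$
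If $|e_i|>M|z_i^\top\Delta|$, then $e_i+Mz_i^\top\Delta$ and $e_i-z_i^\top\Delta$ have the same sign, so the $i$th term is nonpositive by (12). The remaining terms contribute at most $2\|w\|_2Q(M\Delta)/n$, with $Q$ as in Lemma 5(c). By that lemma and (13), this is at most
$$CM\rho\sqrt{R(M\rho\wedge1)}+CM\rho\rho_*+CM\lambda\|\Delta_{S^c}\|_1.$$
Combine this with (9) and (11). For $c_4$ small and $C_4$ large, there is $C_5\ge1$, independent of both, such that for all $M\ge1$,
$$\Pi(\theta')+\langle p,\Delta'\rangle\le M\rho\Big(-\frac{\bar\rho}{2K}+C_5\sqrt{R(M\rho\wedge1)}+2\sqrt s\lambda\,\mathbf 1\{M\rho>\sqrt\kappa/2\}\Big).\tag{14}$$

**Step 4: choice of $M$.** Put $C_6=4K(C_5+2)$, and note that $\sqrt s\lambda\le\sqrt R$. If $\bar\rho\ge C_6\sqrt R$, the right side of (14) tends to $-\infty$ as $M\to\infty$, which is impossible. Since $R$ is small, we conclude that $\rho=\bar\rho<C_6\sqrt R$.

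Now take $M=\rho/\{(8KC_5)^2R\}$, which is at least $1$ for $C_4$ large. The middle term in the bracket of (14) is at most $\rho/(8K)$. The last term is also at most $\rho/(8K)$ if $\rho\ge16K\sqrt s\lambda$. Otherwise $M\rho\le4\kappa\le\sqrt\kappa/2$, and the last term vanishes. By (9), (10) and (14),
$$\tfrac\lambda2\|\Delta'_{S^c}\|_1-C_3\rho\rho'\le-\frac{M\rho^2}{4K}.$$
Consequently
$$\rho'\ge c_5\rho^2/R,\qquad\lambda\|\Delta'_{S^c}\|_1\le2C_3\rho\rho',$$
where $c_5$ does not depend on $C_4$. Finally,
$$\frac{\rho'\wedge\gamma}{\rho}\ge\min\Big\{c_5C_4,\frac{\gamma}{C_6\sqrt R}\Big\}\ge\max\Big\{2,\frac{2C_3}{c_4}\Big\}$$
for $C_4$ large and $c_2$ small. Hence $\theta'$ is unstable. ∎

*Proof of Theorem 3.* Let $\Delta_t=\widehat\theta_t-\theta_\lambda$ and $\rho_t=\|\Delta_t\|_2$. Suppose that $\widehat\theta_0$ is unstable. As long as minimizers exist, $x_t=c_5\rho_t/R$ satisfies $x_0\ge2$ and $x_{t+1}\ge x_t^2$. If the surrogate at $\widehat\theta_t$ has a minimizer, Proposition 2 gives
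$$2^{2^t}\le x_t\le C/\sqrt R\le C\sqrt m.$$
So one of the first $\log_2\log m+C$ surrogates has no minimizer. A piecewise linear convex function without a minimizer is unbounded below. This proves (a).

In case (b), $\widehat\theta_0$ is unstable if $\rho_0\ge C_4\rho_*$. Assume instead that $\rho_0<C_4\rho_*$ and that $\widehat\theta_1$ exists. It suffices to show that $\widehat\theta_1$ is unstable. The constants below may depend on $C_4$ but not on $c_2$.

Since $R\le c_2s/n$,
$$\rho_*\le2\sqrt{Rs/n}=2\lambda\sqrt{s/\log d}\le2\sqrt{c_2}\,s/n.\tag{15}$$
In particular, $\Pi(\widehat\theta_0)=0$ by (9). Compare the surrogate at $\widehat\theta_1$ and at $\widehat\theta_0$, and use convexity of $\widehat L_1$. This gives $\Pi(\widehat\theta_1)\le\langle p,\Delta_0-\Delta_1\rangle$. By (9) and (10),
$$\lambda\|(\Delta_1)_{S^c}\|_1\le C\rho_*(\rho_1+\rho_*).\tag{16}$$

If $\rho_1\le s/n$, then $\widehat\theta_1$ is nonzero on all of $S$. By (8), $e_i=z_i^\top\Delta_1$ for at least $s$ indices. Lemma 5(b) and (c), with (15) and (16), then give
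$$cs^{3/2}/n\le Q(\Delta_1)\le C\sqrt s(\rho_1+\rho_*).$$
For $c_2$ small we therefore have $\rho_1\wedge\gamma\ge cs/n$ in all cases. By (15), $(\rho_1\wedge\gamma)/\rho_*\ge c/\sqrt{c_2}$. Together with (16), this makes $\widehat\theta_1$ unstable when $c_2$ is small. ∎

*Proof of Corollary 1.* Here $R=C_*^2/m$. If $m\le n/s$, then $\omega\le3/m$ and Theorem 1 applies. The claim for the starting point $\theta_\lambda$ follows from Proposition 1 with $r=\min\{c_1R,K^3\sqrt s\lambda\}$. Part 2 is Theorem 3(b).

For part 3, we have $\|\nabla L(\theta_\lambda)\|_2=\sqrt s\lambda=\sqrt{\kappa R}$. By (A3) and Lemma 1,
$$\sqrt{\kappa R}/K\le\|\theta^\star-\theta_\lambda\|_2\le K\sqrt{\kappa R}.$$
The left side exceeds $C_2(R+\sqrt{Rs/n})$, because $R/\kappa$ is small and $d$ is large. Hence Theorem 3(a) applies. ∎

### B.4. Technical Lemmas

Assumption A is in force, and $\sqrt s\lambda\le1/(4K^2)$.

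**Lemma 1.** *The minimizer $\theta_\lambda$ is unique, and*
$$\|\theta_\lambda-\theta^\star\|_2\le K\sqrt s\lambda,\qquad G_\lambda(\theta^\star)\le Ks\lambda^2,\qquad|\mathcal A|\le4K^4s.$$
*For $0<\lambda'\le\lambda$ and $\theta\in\Theta$,*
$$\sqrt{G_{\lambda'}(\theta)}\le\sqrt{G_\lambda(\theta)}+K^3\sqrt s(\lambda-\lambda').$$

*Proof.* On $\Theta$,
$$P_\lambda(\theta)-P_\lambda(\theta^\star)\ge\|\theta-\theta^\star\|_2^2/K-\sqrt s\lambda\|\theta-\theta^\star\|_2.$$
With convexity this gives the first two bounds, and (A3) gives uniqueness. The third bound follows from $\|\nabla L(\theta_\lambda)\|_2\le K^2\sqrt s\lambda$.

Let $x=\lambda/\lambda'$. From $xP_{\lambda'}=P_\lambda+(x-1)L$ we get
$$xG_{\lambda'}(\theta)\le G_\lambda(\theta)+(x-1)\{L(\theta)-L(\theta_{\lambda'})\}.$$
By (4) and (A3), the expression in braces is at most $G_{\lambda'}(\theta)+K^2\sqrt s\lambda'\sqrt{KG_{\lambda'}(\theta)}$. Hence $G_{\lambda'}\le G_\lambda+K^3\sqrt s(\lambda-\lambda')\sqrt{G_{\lambda'}}$ at $\theta$, which implies the last claim. ∎

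The next lemma is a standard convex hull bound; compare Plan and Vershynin (2013).

**Lemma 2.** *For $q\ge1$ there is a finite set $\mathcal V_q$ of unit vectors with $V_q\subset4\operatorname{conv}\mathcal V_q$ and $\log|\mathcal V_q|\le C(s+q\log d)$.*

*Proof.* Sort the coordinates of $v\in V_q$ outside $\mathcal A$ by decreasing magnitude, and cut them into blocks of size $\lceil q\rceil$. The part of $v$ on $\mathcal A$ and the first block has norm at most $1$. The norms of the other blocks sum to at most $\|v_{\mathcal A^c}\|_1/\sqrt q\le1$. A unit ball lies in twice the convex hull of a $\frac12$-net of its sphere. So we may take the union of such nets over the spaces $\mathbb R^{\mathcal A\cup J}$ with $|J|\le\lceil q\rceil$. ∎

The following lemma controls all subgradients without assuming that $\Delta$ is sparse. Passing from convex functions to their subgradients is a classical device; see Niemiro (1992).

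**Lemma 3.** *For each $\eta\in(0,1)$ there is $\gamma\in(0,1/(4K)]$, depending only on $\eta$ and $K$, with the following property. Let $\widetilde D$ be the empirical version of $D$ on a fixed set of $n'$ observations. Let $2\bar s/(\gamma n')\le h\le\gamma$ and $q=\gamma n'h/(2\log d)$. With probability at least $1-d^{-K-2}$, for all $\Delta\in hV_q$,*
$$|\widetilde D(\Delta)-D(\Delta)|\le\eta h^2,\qquad\partial\widetilde D(\Delta)-\nabla D(\Delta)\subset\mathcal E(\eta h,\eta h/\sqrt q).$$

*Proof.* For a unit vector $v$, write $X=|z^\top v|$. Splitting according to $l-1<X\le l$ and applying (A2), we have for $a>0$ and $M\ge0$,
$$\mathbb E\big[e^{X^2/(2K^2)}\mathbf 1\{Ma<|e|\le aX\}\big]\le Ka\sum_{l>M}l\,e^{-(l-1)^2/(2K^2)}\le\frac{Ca}{1+M}.\tag{17}$$

Put $a=8h$, so that $2hV_q\subset\operatorname{conv}(a\mathcal V_q)$. The conditions on $h$ give $q\ge1$ and $\log|\mathcal V_q|\le C\gamma n'h$. For a constant $M\ge1$, write $\widetilde D=\widetilde D^{\rm near}+\widetilde D^{\rm far}$, according to whether $|e_i|\le Ma$ or not.

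*Far part.* Both $\widetilde D^{\rm far}$ and its mean are nonnegative and convex, so it suffices to bound them on $a\mathcal V_q$. At the point $av$, each summand is at most $aY$, where $Y=X\mathbf 1\{Ma<|e|\le aX\}$. By (17), $\mathbb EY\le\mathbb Ee^Y-1\le Ca/M$. Chernoff's bound shows that both functions are at most $Ca^2/M$ on $2hV_q$, except with probability $|\mathcal V_q|e^{-n'a/M}$.

*Near part.* We use the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12). For Rademacher signs $\varepsilon_i$, 1-Lipschitz functions $\psi_i$ vanishing at $0$, a bounded set $T$ and a convex increasing $\Phi:\mathbb R_+\to\mathbb R_+$, it states that
$$\mathbb E\,\Phi\Big(\tfrac12\sup_{t\in T}\Big|\sum_i\varepsilon_i\psi_i(t_i)\Big|\Big)\le\mathbb E\,\Phi\Big(\sup_{t\in T}\Big|\sum_i\varepsilon_it_i\Big|\Big).$$
The summands of $\widetilde D^{\rm near}$ are such functions of $t_i=z_i^\top\Delta\,\mathbf 1\{|e_i|\le Ma\}$. Let $\Xi=n'\sup_{2hV_q}|\widetilde D^{\rm near}-\mathbb E\widetilde D^{\rm near}|$. For $0<x\le1$, symmetrization, contraction and (A2) give
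$$\mathbb Ee^{x\Xi/(4a)}\le2\sum_{v\in\mathcal V_q}\big[\mathbb E\cosh(xX\mathbf 1\{|e|\le Ma\})\big]^{n'}\le2|\mathcal V_q|e^{Cx^2Man'}.$$
Taking $x=c/M^2$ shows that $\Xi\le n'a^2/M$, except with probability $2|\mathcal V_q|e^{-cn'a/M^3}$.

Let $\eta_1=\eta/(K+4)$. Choose $M$ so large that the two parts together give $|\widetilde D-D|\le\eta_1^2h^2$ on $2hV_q$. Then choose $\gamma$ small. Since $\log|\mathcal V_q|\le C\gamma n'h$ and $n'h\ge2\log d/\gamma$, the failure probability is at most $d^{-K-2}$.

*Subgradients.* Let $\Delta\in hV_q$, $u\in\partial\widetilde D(\Delta)$, $v\in V_q$ and $x=\eta_1h$. Convexity and (A3) give
$$x\langle u,v\rangle\le\widetilde D(\Delta+xv)-\widetilde D(\Delta)\le x\langle\nabla D(\Delta),v\rangle+Kx^2/2+2\eta_1^2h^2.$$
So $\langle u-\nabla D(\Delta),v\rangle\le\eta h/2$ for all $v\in V_q$.

Let $\nu$ be the restriction of $u-\nabla D(\Delta)$ to $\mathcal A$ and to its $\lfloor q\rfloor$ largest other coordinates. If $\nu\ne0$, then $\nu/\|\nu\|_2\in V_q$, so $\|\nu\|_2\le\eta h/2$. Each remaining coordinate is at most $\|\nu\|_2/\sqrt{\lfloor q\rfloor}\le\eta h/\sqrt q$ in absolute value. ∎

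Versions of the next inequality appear in Yin et al. (2018) and in Wang, Zhang and Li (2026).

**Lemma 4.** *Let $l=\lfloor\beta m\rfloor$, and let $y\in\mathbb R^m$ differ from $x\in\mathbb R^m$ in at most $l$ entries. For every $\mu\in\mathbb R$,*
$$|\operatorname{trmean}_\beta(y)-\mu|\le\frac1{m-2l}\Big(\Big|\sum_{k=1}^m(x_k-\mu)\Big|+\max_{|I|=2l}\sum_{k\in I}|x_k-\mu|\Big).$$

*Proof.* The order statistics satisfy $x_{(i-l)}\le y_{(i)}\le x_{(i+l)}$ for $l<i\le m-l$. So the trimmed mean lies between two averages of the $x_k$, each omitting $2l$ entries. ∎

Part (d) below is a variant of the quotient property of Gaussian matrices (Gluskin, 1989; Wojtaszczyk, 2010).

**Lemma 5.** *Statement (b) holds with probability at least $1-Ce^{-s/4}$, and each other statement with probability at least $1-C/d$. Parts (c) and (d) assume the conditions of Theorem 3.*

*(a) Every $k\times l$ submatrix of the pooled design matrix has operator norm at most $C\sqrt{(k+l)\log d}$.*

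*(b) For a fixed $\theta\in\Theta$, every $I\subset\mathcal I_1$ with $|I|=k\ge s/2$ satisfies $\sum_{i\in I}(b_i-z_i^\top\theta)^2\ge ck^3/n^2$.*

*(c) Let $Q(\Delta)=\big(\sum_{i\in\mathcal I_1}(z_i^\top\Delta)^2\mathbf 1\{|e_i|\le|z_i^\top\Delta|\}\big)^{1/2}$. For all $\Delta$, with $h=\|\Delta\|_2$,*
$$Q(\Delta)\le Ch\sqrt{n(h\wedge1)+s}+C\sqrt{\log d}\,\|\Delta_{S^c}\|_1.$$

*(d) For every $w\in\mathbb R^n$, at least $N$ columns $Z_j$ of the first machine's design satisfy $|Z_j^\top w|\ge\frac14\sqrt{\log d}\,\|w\|_2$.*

*Proof.* (a) For a fixed submatrix and fixed unit vectors, the associated bilinear form has mean $O(\sqrt k)$ and sub-Gaussian fluctuations of constant order. Take a union bound over $\frac14$-nets of both spheres, over the at most $d^{Kk+l}$ submatrices, and over $k$ and $l$.

(b) Let $l=\lceil k/2\rceil$ and $h=k/(2\mathrm e^2Kn)$. By (A2), the probability that $l$ residuals lie in $[-h,h]$ is at most $\binom nl(Kh)^l\le\mathrm e^{-l}$. Outside this event, every set of $k$ residuals has at least $k/2$ members larger than $h$ in absolute value. Sum the probabilities over $k\ge s/2$.

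(c) Write $X_i=|z_i^\top v|$ and $W(a,v)=\sum_{i\in\mathcal I_1}X_i^2\mathbf 1\{|e_i|\le aX_i\}$, with no indicator when $a=\infty$. By (A2) and (17) with $M=0$,
$$\mathbb E\exp\{W(a,v)/(2K^2)\}\le\exp\{Cn(a\wedge1)\}.$$
Take a union bound over $q\in[d]$, over $v\in\mathcal V_q$, and over $a=\infty$ and the dyadic $a\in[1/(2n),1]$. By monotonicity in $a$,
$$W(a,v)\le C\{n(a\wedge1)+s+q\log d\}\quad\text{for all }a>0,\ q\in[d],\ v\in\mathcal V_q.$$
The function $f(\Delta)=\big(\sum_i(2|z_i^\top\Delta|-|e_i|)_+^2\big)^{1/2}$ is convex and dominates $Q$. Let $q=\max\{1,\lceil\|\Delta_{S^c}\|_1^2/h^2\rceil\}$, so that $\Delta\in hV_q$. By Lemma 2,
$$Q(\Delta)^2\le\max_{v\in\mathcal V_q}f(4hv)^2\le64h^2\max_{v\in\mathcal V_q}W(8h,v).$$
The claim follows because $h^2q\le h^2+\|\Delta_{S^c}\|_1^2$ and $\log d\le s$.

(d) Fix a unit vector $w$. For $j\notin S$, the events $|Z_j^\top w|\ge\frac12\sqrt{\log d}$ are independent, and each has probability at least $d^{-1/6}$ because $d$ is large. Except with probability $\exp(-d^{5/6}/16)$, at least $d^{5/6}/4\ge N$ of them occur.

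Since $n\le\sqrt d$, this holds simultaneously on an $n^{-1/2}$-net of the sphere, which has at most $(3\sqrt n)^n$ points. Also, $\|Z_j\|_2\le2\sqrt n$ for all $j\notin S$, except with probability $de^{-n/2}$. Passing from the net to the sphere therefore changes each $Z_j^\top w$ by at most $2\le\frac14\sqrt{\log d}$. ∎
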